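\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Ensemble: The Exact Price of Broker Specialization in Large Heterogeneous Fee Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fee mechanisms for heterogeneous computation can hand the search for allocations and prices to brokers. The Resonance mechanism of Bahrani and Durvasula is efficient when brokers know every value and every cost. It leaves open what is possible when brokers know only overlapping parts of the market. We answer this question for mechanisms with limited communication. Validity constraints are arbitrary, and a node's cost is the minimum over a private, possibly exponentially long, menu of operating modes. To every market and every pattern of overlap we attach a correlation gap $\kappa$. When the market is replicated $r$ times, a $\kappa-\eps$ fraction of optimal welfare can be guaranteed with $\mathrm{poly}(r)$ bits. Guaranteeing $\kappa+\eps$ takes $2^{\Omega(r)}$ bits, even if everyone cooperates.

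One prior-free mechanism, \emph{Ensemble}, delivers the $\kappa-\eps$ fraction as expected surplus in every perfect Bayesian equilibrium among brokers. It runs no deficit, and it is individually rational and dominant-strategy truthful for users and nodes. It assumes computationally unbounded, non-colluding brokers, with two brokers in each specialty. Its own running time is pseudo-polynomial in general, and polynomial when each transaction runs on one node and nodes can be dropped freely. In that class the worst-case threshold is the reciprocal of the fractional cover number of the specialties, which the best single specialty already achieves. With additive modes and no further constraints, we obtain an exact formula that always exceeds $1-1/e$. With two-node transactions, the worst-case threshold is zero unless some broker knows every node.
\end{abstract}

\section{Introduction}

Blockchains increasingly sell computation that only some machines perform well, such as proof generation and model inference. A market for this work must decide which nodes run each transaction and what everyone is paid. The standard theory of transaction fees treats one resource from one supplier \cite{rou,cs}. Extensions allow several resources \cite{multidim}, or many suppliers with simple costs \cite{prover}. Bahrani and Durvasula \cite{bd} allow arbitrary node costs and arbitrary constraints on the allocation. Their mechanism, Resonance, lets \emph{brokers} compete to propose allocations and prices, so that the chain only has to compare proposals. With two or more brokers, every pure Nash equilibrium with truthful users and nodes maximizes surplus.

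That guarantee rests on brokers who know the whole market. A real broker is more likely to understand a few data centers, some of which other brokers also understand. Bahrani and Durvasula raise this case under the name \emph{broker specialization}. They note that partial allocations would have to be stitched together and that efficiency should depend on how the specialties overlap, and they leave both matters to future work. How much welfare can a lightweight mechanism assemble from such brokers, and how does the answer depend on the overlap?

If each broker knows one node, the question includes the communication complexity of combinatorial auctions \cite{ns}. There the answers have been found one class at a time. With $n$ bidders and many items, the best ratio under polynomial communication is $1/n$ for general valuations \cite{nisan}, and $1-(1-1/n)^n$ for maxima of additive valuations \cite{dns,feige}. Qiu, Weinberg and Zhang \cite{qwz} recently obtained asymptotically tight ratios in the presence of additional succinct bidders, using a hardness construction for classes closed under sums and maxima. Essaidi \cite{essaidi} studies a different allocation problem in which each agency sees one coordinate of the input.

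Overlap defeats the usual source of hardness in auctions. That source is the problem of deciding whether $n$ sets are pairwise disjoint or share an element, and anyone who sees two of the sets can solve it. Number-on-forehead lower bounds \cite{sherstov} do tolerate overlap. Used directly, however, they only separate agreement among all $n$ sets from agreement among $n-1$ of them. This is far from the truth when specialties are small.

\subsection{Summary of Results}

We show that a single quantity gives the answer for every large replicated market and every pattern of overlap, and that a single mechanism attains it.

We describe a node by a private menu of \emph{modes}, each of which is a cost function with a short name. Every cost function can be written in this way. A \emph{group} is a set of nodes that some broker knows in full. Take a joint distribution over the nodes' modes, split the nodes into groups, and resample each group independently. The \emph{stitching gap} $\kappa$ is the fraction of optimal welfare that the best random split is sure to preserve in expectation (Definition~\ref{def:gap}). It is a version, for overlapping groups, of the correlation gap \cite{adsy,cvz}.

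\begin{enumerate}
\item \emph{The gap can be attained.} The Ensemble mechanism is budget-balanced, individually rational, and dominant-strategy incentive compatible (DSIC) for users and nodes. Suppose every user and node belongs to a specialty held by two competing brokers. Then, under any prior, every equilibrium among brokers gives users and nodes a $\kappa-\eps$ fraction of optimal welfare in expectation (Theorem~\ref{thm:eff}). As in \cite{bd}, brokers have unlimited computing power. The mechanism's own work is polynomial in the size of the market, in $1/\eps$, and in a numerical parameter called the \emph{spread}. The spread never exceeds the total value of the transactions, or $1$ if that total is zero.

\item \emph{The gap cannot be beaten.} Replicate the transactions of any market $r$ times, keeping the same nodes. There is a prior under which no mechanism that reads $2^{o(r)}$ bits obtains a $\kappa+\eps$ fraction of optimal welfare, whatever strategies are played (Theorem~\ref{thm:lower}). This prior uses exponentially long menus. On the same markets Ensemble reads $\mathrm{poly}(r)$ bits, so $\kappa$ is a sharp threshold (Corollary~\ref{cor:threshold}).

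\item \emph{The gap can be computed.} The table gives its worst-case value in three classes of markets (Appendix~\ref{sec:classes}). In a \emph{separable} market each transaction runs on one node, and any node can be dropped from a valid allocation. An \emph{additive} market has additive modes and no constraint beyond one node per transaction. In both classes the spread is at most $n$, so Ensemble runs in polynomial time. We write $\rho^*$ for the fractional cover number of the specialties.
\end{enumerate}

\begin{center}\small
\begin{tabular}{l|c|c|c}
Market & Any overlap & Single nodes & All sets of $n-1$ nodes\\ \hline
Separable & $1/\rho^*$ & $1/n$ & $1-1/n$\\
Additive & formula \eqref{eq:add} & $1-(1-1/n)^n$ & $1-(n-1)/n^2$\\
Two-node transactions & $0$, unless $N$ is a group & $0$ & $0$
\end{tabular}
\end{center}

So the value of stitching depends on the kind of heterogeneity. Suppose there are three nodes and every pair is a specialty. In separable markets the best specialty alone secures $2/3$ of the optimum, and no lightweight mechanism guarantees more. In additive markets the threshold rises to $7/9$, whereas the disjoint specialties $\{1,2\}$ and $\{3\}$ give $3/4$. The ``single nodes'' column recovers the thresholds of \cite{nisan,dns,feige}. To our knowledge, the general characterization is new even without overlap.

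Each direction rests on one idea. For the first, an uninformed broker keeps a list of candidates for the optimal profile of modes and questions the groups one at a time. Either the answers fit together well, or one of them rules out a noticeable fraction of the list. This style of elimination comes from Yannakakis's protocol for clique versus independent set \cite{yan} and from the container method \cite{bms,st}. The stitching gap is the condition that makes it progress.

For the second, we prove a promise version of set disjointness for arbitrary overlap (Theorem~\ref{thm:consensus}). We apply Sherstov's bound \cite{sherstov} repeatedly, each time replacing agreement among a set of nodes by agreement among its proper subsets. All columns of one kind can be replaced at once, at the price of replacing a single column. This keeps the accumulated error small.

\section{The Specialized Setting}\label{sec:model}

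\paragraph{Allocations and Routings.}
We use the model of \cite{bd}. There is a set $T$ of transactions, identified with their users, and a set $N=\{1,\dots,n\}$ of nodes, with $n\ge2$. Users and nodes are \emph{agents}. An allocation is a map $\alpha:T\to2^N$. We write $\alpha^{-1}(i)$ for the bundle of node $i$ and $T(\alpha)$ for the executed transactions. The set $V$ of valid allocations is arbitrary, except that it contains the empty allocation.

A \emph{routing} is a valid allocation together with nonnegative payments from users and to nodes. Its \emph{margin} $\gamma$ is the total collected minus the total paid. Utilities are quasilinear, and the \emph{surplus} $\mc S$ is the sum of the agents' utilities.

\paragraph{Agents and Their Types.}
User $t$ has a private value $v_t$ for execution. Node $i$ has a public set $U_i$ of at most $2^\ell$ \emph{modes}, where $\ell\geq1$. Mode $u_i$ runs a bundle $B\subseteq T$ at cost $c(u_i,B)$, with $c(u_i,\emptyset)=0$. A mode might be a hardware configuration or a schedule. The node's private type is a nonempty \emph{menu} $X_i\subseteq U_i$, and its cost is
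\[
c_i(B)=\min_{u_i\in X_i}c(u_i,B).
\]
Values and costs are integers in $[0,2^\ell)$. For $F\subseteq N$ we write $U_F$ and $X_F$ for the products over $F$, and we omit the subscript when $F=N$.

Menus do not restrict costs. To represent all integer cost functions bounded by $\bar c$, take one mode for each nonempty bundle $B$ and price $p\le\bar c$. It charges $p$ for $B$ and $\bar c$ for every other nonempty bundle. Then $\ell=|T|+\lceil\log_2(\bar c+1)\rceil$ bits suffice to name a mode. Smaller sets of modes describe more structured markets.

\paragraph{Markets and Welfare.}
A \emph{market} is a tuple $M=(T,N,V,U,v)$. The values are listed because our benchmark depends on them; Ensemble is not told them. For a \emph{profile} $u\in U$, put
\[
\mc W(u,\alpha)=\sum_{t\in T(\alpha)}v_t-\sum_{i\in N}c(u_i,\alpha^{-1}(i)),
\qquad f(u)=\max_{\alpha\in V}\mc W(u,\alpha)\ge0 .
\]
The optimal welfare under menus $X$ is $\OPT=\max_{u\in X}f(u)$.

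The \emph{spread} of $M$ is the least $\sigma\ge1$ with the following property. For every $w\ge1$, if each coordinate of $u$ occurs in some profile with $f\le w$, then $f(u)\le\sigma w$. The spread is at most $\max\{1,\max_u f(u)\}$.

\paragraph{Replication.}
The market $M^r$ has the same nodes as $M$ and $r$ copies of its transactions. An allocation is valid if it is valid in each copy. A mode is an $r$-tuple of modes of $M$, and costs add across copies. Hence the function $f$ of $M^r$ is the sum of $r$ copies of the function $f$ of $M$. A menu is any nonempty subset of $U_i^r$, so what a node does in one copy may limit what it can do in another.

\paragraph{Brokers and Specialties.}
A \emph{specialty} is a publicly known set of agents. A broker observes the types in its specialty and no others. We assume that every agent is in some specialty, and we let $H$ be the family of nonempty node sets of the specialties. A \emph{group} is a nonempty subset of a member of $H$. Let $\mc P(H)$ be the set of partitions of $N$ into groups.

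\section{Desired Properties in a Mechanism}\label{sec:props}

We seek the five properties of \cite{bd}, in the following forms.
\begin{enumerate}
\item \emph{Budget-Balance:} Payouts never exceed receipts.
\item \emph{Individual Rationality:} Truthful agents never lose. When agents are truthful, every broker can also avoid a loss.
\item \emph{Efficiency:} In every equilibrium, expected surplus is as large a fraction of $\E[\OPT]$ as any tractable mechanism can guarantee.
\item \emph{Incentive-Compatibility:} Truthful reporting is dominant for agents, whatever the brokers do.
\item \emph{Tractability:} The mechanism reads few bits and does little computation.
\end{enumerate}

A mechanism has \emph{cost} $C$ if on every play it reads at most $C$ bits from the participants. Any messages between participants pass through the mechanism and are counted. A long report may be consulted through queries, and then only the answers are counted. The mechanism may be interactive and randomized.

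The fraction in the third property turns out to be the following. For a distribution $D$ on $U$ and a partition $P$ of $N$, let $D^P$ be the product of the marginals of $D$ on the blocks of $P$.

\begin{definition}[Stitching gap]\label{def:gap}
The \emph{stitching gap} $\kappa(M,H)$ is the largest $\kappa\in[0,1]$ for which some distribution $\lambda$ on $\mc P(H)$ satisfies
\[
\E_{P\sim\lambda}\,\E_{D^P}[f]\ \ge\ \kappa\cdot\E_D[f]\qquad\text{for every distribution $D$ on $U$.}
\]
\end{definition}

The largest value exists by compactness. If one broker knows every node, the partition $\{N\}$ gives $\kappa=1$.

\section{The Ensemble Mechanism: Description}\label{sec:mech}

\paragraph{Information Structure.}
Each specialty is held by two brokers, whom we call \emph{rival specialists}. One further broker, the \emph{coordinator}, need not observe any type. Brokers are risk-neutral and computationally unbounded, and they do not collude. Types are drawn from a prior that the brokers know and the mechanism does not. The prior may be arbitrarily correlated.

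\paragraph{Parameters.}
The mechanism is given an accuracy $\eps$ with $1/\eps$ a positive integer, an integer upper bound $\sigma$ on the spread, and an arbitrarily small stake $\xi>0$. Call the numbers $(1+\eps)^j$ in $[1,|T|2^\ell]$, for integers $j\ge0$, the \emph{targets}. Set
\[
J=6n\sigma/\eps,\qquad K=(n\ell+1)J^2,\qquad Q=n(n\ell J+1)\cdot(\text{number of targets}).
\]
For each transaction and each group, fix a specialty that contains it, say the first in a public list.

\paragraph{The Mechanism.}
Brokers' messages are public, and rivals move simultaneously.
\begin{enumerate}
\item \emph{Reports.} Each agent submits a sealed type. No report is consulted before step 5.

\item \emph{Quotes.} For each transaction $t$ in turn, its two specialists each name an integer in $[0,2^\ell)$. The \emph{score} of a quote is minus its distance from the reported value. Let $\hat v_t$ be the first specialist's quote.

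\item \emph{Queries.} In each of $Q$ rounds, the coordinator posts a group $F$ and partial profiles $z^1,\dots,z^K\in U_{N\setminus F}$. The two specialists for $F$ each answer with some $u_F\in U_F$ and allocations $\alpha^1,\dots,\alpha^K$. If these modes belong to the reported menus and these allocations are valid, the score of the answer is
\[
\frac1K\sum_{k=1}^K\mc W\big((u_F,z^k),\alpha^k\big),
\]
computed with the values $\hat v$. Otherwise the score is $-1$.

\item \emph{Proposal.} The coordinator posts a routing $R$. Its payments are multiples of $\eps/((1+\eps)n)$ and are at most $|T|2^\ell$.

\item \emph{Settlement.} The routing $R$ is executed if its margin is nonnegative and every agent has nonnegative utility according to its report. Otherwise nothing is executed, and agents neither pay nor receive anything.
\end{enumerate}

A query thus asks a group for the modes that work best, on average, against a list of guesses about the other nodes.

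\paragraph{Payments and Utilities.}
For each quote or query that it handles, a specialist receives $\xi$ times the difference between its own score and its rival's. This is a form of yardstick competition \cite{shleifer}. These transfers are made whether or not $R$ is executed. If $R$ is executed, the coordinator receives $\min\{\gamma,\eps\mc S\}$, where $\mc S$ is computed from the reports, and the rest of the margin is burned. Otherwise the coordinator receives nothing.

\section{The Ensemble Mechanism: Analysis}

\subsection{Budget-Balance}

\begin{lemma}
On every play, Ensemble pays out no more than it collects.
\end{lemma}
\begin{proof}
Transfers between rivals sum to zero. A routing is executed only if its margin is nonnegative, and the coordinator receives at most that margin.
\end{proof}

\subsection{Individual Rationality}

\begin{lemma}
A truthful agent and the coordinator have nonnegative utility on every play. If agents are truthful, so does a specialist who always maximizes its score.
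\end{lemma}
\begin{proof}
Step 5 protects a truthful agent. It also ensures that $\gamma\ge0$ and $\mc S\ge0$ whenever the coordinator is paid. If agents are truthful, a specialist knows the score of each possible answer. By choosing the largest, it scores at least as much as its rival.
\end{proof}

\subsection{Efficiency}

Truthful reporting is dominant for agents (Theorem~\ref{thm:ic}), so we fix it and study the game among brokers. An \emph{equilibrium} is a weak perfect Bayesian equilibrium of that game. That is, each broker acts optimally at each of its information sets, under beliefs that follow Bayes' rule on the path of play. The game is finite and has perfect recall, so equilibria exist \cite{kw}.

\begin{theorem}[Efficiency]\label{thm:eff}
Assume the information structure of Section~\ref{sec:mech}. Take any prior on values and menus under which the market has spread at most $\sigma$ almost surely. In every equilibrium of Ensemble,
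\[
\E[\mc S]\ \ge\ \E\big[(\kappa(M,H)-3\eps)\cdot\OPT\big].
\]
\end{theorem}

We first show that specialists answer optimally, and then that the coordinator can make good use of optimal answers.

\begin{lemma}[Specialists]\label{lem:spec}
In every equilibrium, every specialist maximizes its score at every information set, on or off the path of play. In particular, whatever the coordinator does, $\hat v=v$ and each answer $u_F$ maximizes $\frac1K\sum_k f(u_F,z^k)$ over $X_F$.
\end{lemma}
\begin{proof}
We use backward induction on the rounds of steps 2 and 3. Suppose the claim holds in all later rounds. Rivals have the same maximum score, so all later transfers between them are zero after every history. Earlier transfers do not depend on the present answer, and neither does the rival's simultaneous answer. The specialist's payoff is therefore $\xi$ times its present score, plus a term that it cannot affect. It knows this score exactly. Under any beliefs, only answers of maximum score are optimal.

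The best quote is $v_t$. In a query, any $u_F\in X_F$ with optimal allocations scores $\frac1K\sum_kf(u_F,z^k)\ge0$, which exceeds $-1$. This gives the last statement.
\end{proof}

\begin{lemma}[Search]\label{lem:search}
Suppose that the spread is at most $\sigma$, that $\OPT>0$, and that specialists answer as in Lemma~\ref{lem:spec}, with ties broken arbitrarily. The coordinator has a deterministic strategy that uses at most $Q$ queries and finds $\hat u\in X$ with $f(\hat u)\ge(\kappa-2\eps)\OPT$, where $\kappa=\kappa(M,H)$.
\end{lemma}
\begin{proof}
After step 2 the coordinator knows $M$, and hence $f$. It runs the procedure below for each target $w$ and keeps the best profile found.

Let $Y_i$ be the set of modes of node $i$ that occur in a profile with $f\le2w$, and let $Y=\prod_iY_i$. Put $\Lambda=2\sigma w$ and $\eta=\eps w/(3n)$, so that $\Lambda/\eta=J$. By the definition of spread, $0\le f\le\Lambda$ on $Y$. The initial set of \emph{candidates} is
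\[
\Gamma=\{u\in U: w\le f(u)\le2w\}\subseteq Y .
\]
The procedure runs for at most $n\ell J+1$ phases. It abandons the target if $\Gamma$ is empty or an answer uses a mode outside the sets $Y_i$.

\medskip\noindent\emph{One phase.}
Let $D$ be uniform on $\Gamma$. By Definition~\ref{def:gap}, some partition $P=\{F_1,\dots,F_p\}\in\mc P(H)$ has
\[
m_0:=\E_{D^P}[f]\ge\kappa w .
\]
The coordinator fixes the modes of $F_1,\dots,F_p$ in order. Suppose that $\hat u_{F_1},\dots,\hat u_{F_{g-1}}$ have been fixed. For $y\in Y_{F_g}$ define
\[
h_g(y)=\E_Z\big[f(\hat u_{F_1},\dots,\hat u_{F_{g-1}},y,Z)\big],
\]
where $Z$ is drawn from the marginal of $D^P$ on the remaining groups.

Consider $K$ independent samples of $Z$. By Hoeffding's inequality, the probability that the sample average misses $h_g(y)$ by more than $\eta$ for some $y\in Y_{F_g}$ is at most $2^{n\ell+1}e^{-2K/J^2}<1$. So there is a list of $K$ values of $Z$ that is accurate to within $\eta$ for all $y$. The coordinator adds the modes already fixed to each entry of such a list, and posts the result as a query to $F_g$. Let $\hat u_{F_g}$ be the first specialist's answer, and put $m_g=h_g(\hat u_{F_g})$.

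If $m_g<m_{g-1}-3\eta$, the phase \emph{fails}. The coordinator then deletes from $\Gamma$ every $u$ with
\begin{equation}\label{eq:delete}
h_g(u_{F_g})\ge m_{g-1}-\eta
\end{equation}
and starts a new phase. If all $p$ groups are fixed without failure, the phase \emph{succeeds} and the procedure returns $\hat u$. In that case $\hat u\in X$ and
\begin{equation}\label{eq:success}
f(\hat u)=m_p\ge m_0-3n\eta\ge(\kappa-\eps)w .
\end{equation}
Each phase uses at most $n$ queries, so there are at most $Q$ queries in all.

\medskip\noindent\emph{The right target.}
Since $\OPT$ is a positive integer, some target satisfies $w\le\OPT<(1+\eps)w\le2w$. Fix this target and a profile $u^*\in X$ with $f(u^*)=\OPT$. Then $X\subseteq Y$, and initially $u^*\in\Gamma$.

Suppose a phase fails at group $g$. The answer maximizes the sample average over $X_{F_g}$, which contains $u^*_{F_g}$. Hence
\begin{equation}\label{eq:survive}
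0\le h_g(u^*_{F_g})\le m_g+2\eta<m_{g-1}-\eta .
\end{equation}
So $u^*$ is never deleted, and this target is never abandoned.

The blocks are independent under $D^P$, and block $F_g$ has the same marginal as under $D$. Therefore $m_{g-1}=\E_{u\sim D}[h_g(u_{F_g})]$. Let $\theta$ be the fraction of $\Gamma$ that satisfies \eqref{eq:delete}. Since $h_g\le\Lambda$, and $m_{g-1}-\eta>0$ by \eqref{eq:survive},
\[
m_{g-1}\le\theta\Lambda+(m_{g-1}-\eta).
\]
Thus $\theta\ge1/J$. After $j$ failures we have $1\le|\Gamma|\le2^{n\ell}e^{-j/J}$, so there are at most $n\ell J$ failures. Some phase therefore succeeds. The lemma follows from \eqref{eq:success}, $w\ge(1-\eps)\OPT$, and $f\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Consider the following strategy for the coordinator. It runs the search of Lemma~\ref{lem:search}, filling unused rounds arbitrarily. If no profile is found, which requires $\OPT=0$, it proposes the empty routing and we set $\hat f=0$. Otherwise let $\hat f=f(\hat u)$, and let $\alpha$ be an optimal allocation for $\hat u$. The coordinator proposes $\alpha$, charges each executed user $v_t$, and pays each node $i$
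\[
c(\hat u_i,\alpha^{-1}(i))+\frac{\hat f}{(1+\eps)n}.
\]
Since $\hat u\in X$, a node's true cost is at most the first term. Every agent therefore has nonnegative utility, and the surplus is at least $\hat f/(1+\eps)$. The margin is $\eps\hat f/(1+\eps)$. So the routing is executed and the coordinator receives the whole margin.

By Lemma~\ref{lem:spec}, specialists answer optimally when the coordinator deviates to this strategy. Its expected payoff in equilibrium is therefore at least $\eps\,\E[\hat f]/(1+\eps)$. On every play, its payoff is at most $\eps$ times the realized surplus. It follows that in equilibrium
\[
\E[\mc S]\ \ge\ \frac{\E[\hat f]}{1+\eps}\ \ge\ \E[\hat f-\eps\,\OPT]\ \ge\ \E[(\kappa-3\eps)\OPT].\qedhere
\]
\end{proof}

\subsection{Incentive Compatibility}

Many brokers contribute to the proposal, but agents face only one offer. The argument of \cite{bd} for a single broker therefore applies.

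\begin{theorem}\label{thm:ic}
Ensemble is DSIC for users and nodes, for all strategies of the brokers.
\end{theorem}
\begin{proof}
Fix the other reports, the brokers' strategies, and their random choices. Reports are sealed, so an agent's report does not affect $R$. Its utility is either its utility under $R$ or zero. If $R$ is rejected because of its margin or another agent, the report is irrelevant. Otherwise a truthful report yields the larger of the two possible utilities.
\end{proof}

\subsection{Tractability}

\begin{proposition}\label{prop:tract}
The cost of Ensemble is polynomial in $n$, $|T|$, $\ell$, $\sigma$ and $1/\eps$. So is its running time, when checking validity, evaluating a mode, looking up a specialty, and consulting a report each count as one step.
\end{proposition}
\begin{proof}
Both $K$ and $Q$ are polynomial in these parameters. Each message contains $O(K)$ profiles and allocations, or one routing. The mechanism asks each user's report for its value. It asks each node's report about the membership of at most $2Q$ modes and the cost of one bundle. The rest is arithmetic.
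\end{proof}

The mechanism never computes $f$ or $\kappa$. Specialists supply the allocations that witness their scores, and the coordinator maintains the candidates.

\section{Practical Considerations and Future Work}

\paragraph{Short Menus.}
The barrier in Appendix~\ref{sec:lower} arises because cost functions are too long to publish. If every menu can be listed, specialists can quote menus in step 2, scoring $0$ for a correct quote and $-1$ otherwise. The coordinator then learns all types, and the proof of Theorem~\ref{thm:eff} gives expected surplus at least $\E[\OPT]/(1+\eps)$ for every pattern of overlap.

\paragraph{Latency and Computation.}
Ensemble uses many rounds, and the search in Lemma~\ref{lem:search} takes exponential time off-chain. We do not know how few rounds suffice to reach $\kappa$. We also do not know whether the dependence on the spread can be removed in non-separable markets.

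\paragraph{Griefing and Collusion.}
As in Resonance, one agent can veto the proposal. An agent who misreports can also move money between rival specialists, although a small $\xi$ limits the amount. We prove no guarantee against coalitions, or against a coordinator who is willing to forgo its payment.

\paragraph{Broker Compensation.}
Specialists earn zero in equilibrium, as competing brokers do in Resonance, and we have taken their knowledge as given. The stitching gap measures what each additional specialty is worth to the market. It would be interesting to find payments that lead brokers to acquire the most useful ones.

\appendix

\section{On the Limits of Stitching}\label{sec:lower}

This section shows that no lightweight mechanism has a better guarantee than Ensemble on replicated markets. The argument makes no use of incentives. It holds even if values are public and every participant cooperates.

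\begin{theorem}\label{thm:lower}
Let $M$ be a market in which $f$ is not identically zero, let $H$ cover $N$, and let $\eps>0$. There is $\beta>0$ such that, for every sufficiently large $r$, some prior on the menus of $M^r$ has $\OPT>0$ and the following property. Every mechanism of cost at most $2^{\beta r}$, under every strategy profile, has expected welfare at most $(\kappa(M,H)+\eps)\,\E[\OPT]$.
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $M$, $H$ and $\eps$ as above, and assume the brokers of Section~\ref{sec:mech}. On $M^r$, Ensemble with accuracy at most $\eps/3$ has cost $\mathrm{poly}(r)$ and expected surplus at least $(\kappa(M,H)-\eps)\E[\OPT]$, for every prior and every equilibrium. Expected welfare above $(\kappa(M,H)+\eps)\E[\OPT]$, for every prior with $\OPT>0$, requires cost $2^{\Omega(r)}$.
\end{corollary}
\begin{proof}
Let $D$ be a distribution on the profiles of $M^r$, with marginal $D_s$ on copy $s$. The marginal of $D^P$ on that copy is $(D_s)^P$. Summing the inequality of Definition~\ref{def:gap} over the copies gives $\kappa(M^r,H)\ge\kappa(M,H)$. The market $M^r$ has modes of $r\ell$ bits and spread at most $r\max_uf(u)$. Now apply Theorem~\ref{thm:eff}, Proposition~\ref{prop:tract} and Theorem~\ref{thm:lower}.
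\end{proof}

\subsection{Analysis}

\paragraph{Protocols.}
The input is a Boolean matrix with one row for each node. An \emph{$H$-protocol} has a player for each $S\in H$, who sees the rows in $S$. Players share random coins and write on a common blackboard. The cost is the largest number of bits written, and the output is determined by the blackboard and the coins. In a \emph{number-on-forehead (NOF)} protocol on $k$ rows, player $i$ sees every row except row $i$. The \emph{advantage} of a protocol on two distributions is the absolute difference of its acceptance probabilities.

We use the following published bound. This form of it also appears in \cite[Section 1.3]{gp}.

\begin{theorem}[Sherstov \cite{sherstov}]\label{thm:sherstov}
Let $k\ge2$. Consider $k\times L$ Boolean matrices with at most one all-ones column. Any NOF protocol that decides whether such a column exists, with error at most $1/3$, has cost $\Omega(\sqrt L/(2^kk))$.
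\end{theorem}

We strengthen the promise so that it fits any pattern of overlap. The \emph{support} of a column is the set of rows in which it has a one.

\begin{theorem}[Disjointness under arbitrary overlap]\label{thm:consensus}
Let $H$ cover $N$, let $C\ge1$, and let $\delta\in(0,1/2]$. There are an integer $L$ with $\log L=O(n^3+n\log(C/\delta))$, and distributions $\mathsf{YES}$ and $\mathsf{NO}$ on $n\times L$ matrices without zero rows, such that:
\begin{itemize}
\item every $\mathsf{YES}$ matrix has an all-ones column;
\item in every $\mathsf{NO}$ matrix, the support of each column is empty or a group;
\item every $H$-protocol of cost $C$ has advantage at most $\delta$ on $\mathsf{YES}$ and $\mathsf{NO}$.
\end{itemize}
\end{theorem}

\paragraph{Count Vectors.}
A \emph{count vector} $a$ assigns a nonnegative integer $a(F)$ to each set $F$ of rows. Its size is $|a|=\sum_Fa(F)$. Let $\langle a\rangle$ be the uniform distribution on matrices that have exactly $a(F)$ columns of support $F$, for each $F$. Randomly permuting the columns of any one such matrix produces $\langle a\rangle$. Let $e_F$ be the count vector of a single column of support $F$.

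The first step is to find hard instances with fixed counts.

\begin{lemma}\label{lem:pair}
There is an absolute constant $c_0$ with the following property. Let $2\le k\le n$, $C\ge1$, $\eta\in(0,1/2]$, and $L_0=\lceil(2^nC/\eta)^{c_0}\rceil$. There are count vectors $a^1,a^0$ on $k$ rows, both of size $L_0$, with $a^1([k])=1$ and $a^0([k])=0$, such that every NOF protocol of cost $C$ has advantage at most $\eta$ on $\langle a^1\rangle$ and $\langle a^0\rangle$.
\end{lemma}
\begin{proof}
Suppose instead that every such pair has a protocol of advantage greater than $\eta$. We solve the problem of Theorem~\ref{thm:sherstov} with $L_0$ columns.

For each proper subset $G$ of $[k]$, a player outside $G$ announces the number of columns whose support contains $G$. The corresponding number for $G=[k]$ is the answer, $0$ or $1$. By M\"obius inversion, each of the two answers determines the count vector of the input. If one of these two vectors has a negative entry, the players know the answer.

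Otherwise the two vectors form a pair $a^1,a^0$ as in the statement. The players run the protocol for this pair $O(\eta^{-2})$ times, on independent random column permutations of their input. The frequency of acceptance gives the answer with error at most $1/3$.

Put $A=2^nC/\eta\ge8$. The total cost is at most $2^k\lceil\log_2(L_0+1)\rceil+O(C/\eta^2)=O(c_0A^2)$. Theorem~\ref{thm:sherstov} requires cost $\Omega(A^{c_0/2-2})$, a contradiction when $c_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consensus}]
For count vectors $a,a'$ of equal size on the rows $N$, write $a\approx_\theta a'$ if the following holds. For every integer $m\ge0$ and every count vector $b$, each $H$-protocol of cost $C$ has advantage at most $\theta$ on $\langle ma+b\rangle$ and $\langle ma'+b\rangle$.

This relation is transitive, with the errors adding. It is preserved, with the same error, if both sides are multiplied by a nonnegative integer or the same count vector is added to both. Replacing one summand at a time therefore gives
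\begin{equation}\label{eq:sum}
y_G\approx_{\theta_G}z_G\ \text{ for all }G
\quad\Longrightarrow\quad
\sum_Gm_Gy_G\ \approx_{\sum_G\theta_G}\ \sum_Gm_Gz_G
\end{equation}
for all nonnegative integers $m_G$. The error does not depend on these multiplicities.

Set $\eta=\delta2^{-n^2}$ and take $L_0$ from Lemma~\ref{lem:pair}.

\medskip\noindent\emph{Removing one support.}
Let $F$ be a nonempty set that is not a group. Then $|F|\ge2$, since $H$ covers $N$. Take $a^1,a^0$ from Lemma~\ref{lem:pair} on the rows $F$, and regard them as count vectors on $N$. We claim that
\begin{equation}\label{eq:step}
a^1\approx_\eta a^0 .
\end{equation}
Fix $m$, $b$, and an $H$-protocol of cost $C$. Given a matrix from $\langle a^1\rangle$ or $\langle a^0\rangle$ on the rows $F$, the NOF players add zero rows for $N\setminus F$. They repeat every column $m$ times, append fixed columns with counts $b$, and permute all columns using the shared coins. The result has distribution $\langle ma^1+b\rangle$ or $\langle ma^0+b\rangle$, respectively. NOF player $i$ knows every row of the new matrix except row $i$. Each $S\in H$ omits some $i\in F$, so player $i$ can speak for $S$. The NOF players can thus simulate the $H$-protocol at cost $C$, and \eqref{eq:step} follows.

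\medskip\noindent\emph{Induction.}
For every $F\subseteq N$ we construct count vectors $y_F,z_F$ of equal size, at most $L_0^{|F|}$, such that
\[
y_F(F)\ge1,\qquad z_F\text{ is supported on groups and }\emptyset,\qquad y_F\approx_{\eta2^{n|F|}}z_F .
\]
If $F$ is empty or a group, take $y_F=z_F=e_F$. Otherwise take $a^1,a^0$ as in \eqref{eq:step}, and put
\[
y_F=a^1+\sum_{G\subsetneq F}a^0(G)\,(y_G-e_G),\qquad z_F=\sum_{G\subsetneq F}a^0(G)\,z_G .
\]
Each $y_G-e_G$ is a count vector, so $y_F$ is one too, and $y_F(F)\ge a^1(F)=1$. The vector $z_F$ has the required support.

Since $a^0(F)=0$, we have $a^0=\sum_{G\subsetneq F}a^0(G)e_G$. Hence \eqref{eq:step} gives $y_F\approx_\eta\sum_{G\subsetneq F}a^0(G)y_G$. By \eqref{eq:sum}, we conclude that $y_F\approx_\theta z_F$ with
\[
\theta\le\eta+(2^{|F|}-1)\,\eta\,2^{n(|F|-1)}\le\eta\,2^{n|F|}.
\]
The common size is $\sum_Ga^0(G)|y_G|\le L_0\cdot L_0^{|F|-1}$. This completes the induction.

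\medskip
Finally let $b=\sum_{i}e_{\{i\}}$, and take $\mathsf{YES}=\langle y_N+b\rangle$ and $\mathsf{NO}=\langle z_N+b\rangle$. No row is zero, and the advantage is at most $\eta2^{n^2}=\delta$. The number of columns is at most $L_0^n+n$, which gives the bound on $\log L$.
\end{proof}

\subsection{Failure of Lightweight Mechanisms Beyond the Gap}

We now turn columns into modes. The use of a random codebook follows \cite{nisan,dns}.

\begin{proposition}\label{prop:embed}
Let $\Lambda=\max_uf(u)$, and let $\mu$ be a finitely supported distribution over distributions $D$ on $U$. Put $\bar f=\E_{D\sim\mu}\E_D[f]$. Suppose that $\E_{D\sim\mu}\E_{D^P}[f]\le\tau\bar f$ for every $P\in\mc P(H)$. Let $\delta\in(0,1/2]$ and $C'=C+n(\ell+\lceil\log_2r\rceil)$, and suppose that
\begin{equation}\label{eq:r}
r\ \ge\ c_1\,\delta^{-2}n^2\big(n^2+\log_2(C'/\delta)\big)
\end{equation}
for a sufficiently large absolute constant $c_1$. Then there is a prior on the menus of $M^r$ under which $\OPT\ge(\bar f-\delta\Lambda)r$ always, while every mechanism of cost $C$ has expected welfare at most $(\tau\bar f+2\delta\Lambda)r$ under every strategy profile.
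\end{proposition}
\begin{proof}
Take $L$, $\mathsf{YES}$ and $\mathsf{NO}$ from Theorem~\ref{thm:consensus} with parameters $C'$ and $\delta$.

\medskip\noindent\emph{The codebook.}
Draw $D_1,\dots,D_r$ independently from $\mu$. Given these, draw profiles $u^{j,s}\sim D_s$ independently for all $j\in[L]$ and $s\in[r]$. Column $j$ gives node $i$ the mode $u^j_i=(u_i^{j,1},\dots,u_i^{j,r})$ of $M^r$.

For a tuple $\mathbf j=(j_1,\dots,j_n)\in[L]^n$, let $P(\mathbf j)$ be the partition of $N$ according to equal indices. If each node $i$ uses mode $u_i^{j_i}$, the optimal welfare is
\[
\Phi(\mathbf j)=\sum_{s=1}^rf\big(u_1^{j_1,s},\dots,u_n^{j_n,s}\big).
\]
The summands are independent, lie in $[0,\Lambda]$, and have mean $\E_{D\sim\mu}\E_{D^{P(\mathbf j)}}[f]$. By Hoeffding's inequality, the probability that some $\Phi(\mathbf j)$ is more than $\delta\Lambda r$ from its mean is at most $2L^ne^{-2\delta^2r}$. This is less than one by \eqref{eq:r}. Fix a codebook with no such deviation.

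\medskip\noindent\emph{The menus.}
A matrix $A$ defines the nonempty menus $X_i=\{u_i^j:A_{ij}=1\}$. In a $\mathsf{YES}$ matrix all nodes can use the same column, so $\OPT\ge(\bar f-\delta\Lambda)r$. In a $\mathsf{NO}$ matrix, every profile in $X$ comes from a tuple with $A_{ij_i}=1$ for all $i$. Each block of $P(\mathbf j)$ lies in the support of a column and is therefore a group. Hence in a $\mathsf{NO}$ matrix
\[
\OPT\le\Theta:=(\tau\bar f+\delta\Lambda)r .
\]
The prior is the distribution of menus induced by $\mathsf{YES}$.

\medskip\noindent\emph{The simulation.}
Fix a mechanism of cost $C$ and a strategy profile, extended arbitrarily to types outside the support of the prior. Each broker's messages depend only on the history, its coins, and the rows in one member of $H$. The same holds for each node, including the answers drawn from its report, because $H$ covers $N$. Values are fixed, so users have no private input. The play can thus be simulated by an $H$-protocol of cost $C$.

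At the end, let the players announce each node's true cost for its bundle. The total cost is at most $C'$. Accept if the welfare exceeds $\Theta$. This protocol never accepts a $\mathsf{NO}$ matrix, so it accepts under $\mathsf{YES}$ with probability at most $\delta$. Welfare never exceeds $\Lambda r$, so its expectation under the prior is at most $\Theta+\delta\Lambda r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\kappa=\kappa(M,H)$. If $\kappa+\eps\ge1$, any prior with $\OPT>0$ will do. Otherwise put $\tau=\kappa+\eps/2<1$. Let $\mc A$ be the convex hull of the vectors
\[
\big(\E_{D^P}[f]-\tau\,\E_D[f]\big)_{P\in\mc P(H)},
\]
as $D$ ranges over the distributions on $U$. This set is compact. Since $\tau>\kappa$, every distribution $\lambda$ on $\mc P(H)$ has $\min_{a\in\mc A}\lambda\cdot a<0$. By the minimax theorem, some point of $\mc A$ is negative in every coordinate. Writing that point as a finite convex combination gives a distribution $\mu$ with
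\[
0\le\E_{D\sim\mu}\E_{D^P}[f]<\tau\bar f\qquad\text{for all }P\in\mc P(H).
\]
In particular $\bar f>0$.

Apply Proposition~\ref{prop:embed} with $\delta=\eps\bar f/(8\Lambda)$ and $C=2^{\beta r}$, where $\beta=\delta^2/(2c_1n^2)$. Condition \eqref{eq:r} holds for all large $r$. The ratio of expected welfare to $\E[\OPT]$ is at most
\[
\frac{\tau+\eps/4}{1-\eps/8}\ \le\ \tau+\frac\eps2\ =\ \kappa+\eps .\qedhere
\]
\end{proof}

\section{On Three Classes of Markets}\label{sec:classes}

Each class below is closed under replication. By Theorems~\ref{thm:eff} and~\ref{thm:lower}, its threshold is therefore the infimum of $\kappa(M,H)$ over the class. It remains to compute this infimum, which no longer involves protocols or incentives.

\subsection{Failure of Stitching with Arbitrary Costs}

A market is \emph{separable} if every valid allocation assigns each transaction to at most one node, and remains valid when a node's entire bundle is removed. The \emph{fractional cover number} of $H$ is
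\[
\rho^*=\min\Big\{\sum_{S\in H}x_S\ :\ x\ge0,\ \sum_{S\ni i}x_S\ge1\text{ for all }i\in N\Big\}.
\]

\begin{theorem}\label{thm:sep}
Every separable market has spread at most $n$, and the infimum of $\kappa(M,H)$ over separable markets is $1/\rho^*$. The infimum is the same if costs are monotone and the only constraint is one node per transaction. Moreover, in every separable market, the nodes of some single specialty can produce welfare at least $\OPT/\rho^*$.
\end{theorem}
\begin{proof}
For each profile $u$ fix an optimal allocation. Let $g_i(u)$ be the value of node $i$'s bundle minus its cost. Then $f(u)=\sum_ig_i(u)$, and $g_i(u)\ge0$ because bundles can be removed. Removing all bundles outside a set $S$ shows that
\begin{equation}\label{eq:drop}
f(u')\ge\sum_{i\in S}g_i(u)\qquad\text{whenever }u'_S=u_S .
\end{equation}
If $u_i$ occurs in a profile with $f\le w$, then \eqref{eq:drop} with $S=\{i\}$ gives $g_i(u)\le w$. So the spread is at most $n$.

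Let $x$ be an optimal fractional cover. Choose $S$ with probability $x_S/\rho^*$, and let $P$ consist of $S$ and singletons. By \eqref{eq:drop}, $\E_{D^P}[f]\ge\E_D[\sum_{i\in S}g_i]$. Each node lies in $S$ with probability at least $1/\rho^*$, so $\kappa\ge1/\rho^*$. The same averaging at an optimal profile proves the last statement of the theorem.

For the upper bound, linear programming duality gives rational weights $\omega_i\in[0,1]$ with $\omega(N)=\rho^*$ and $\omega(S)\le1$ for all $S\in H$. Let $q>n$ be prime. The transactions are the points of $\mathbb F_q^2$, each of value $1$. Every assignment of each transaction to at most one node is valid. A mode of node $i$ is a slope $a\in\mathbb F_q$, with cost
\[
|B|-\omega_i\cdot\mathbf 1\big[\{(s,as+i):s\in\mathbb F_q\}\subseteq B\big].
\]
These costs are nonnegative and monotone. Scaling all values and costs to integers does not change $\kappa$.

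The lines of two different nodes are disjoint exactly when their slopes agree. Hence $f(u)=\max_a\omega(\{i:u_i=a\})$. Let $D$ give all nodes the same uniformly random slope, so that $\E_D[f]=\rho^*$. For $P\in\mc P(H)$, the blocks receive distinct slopes under $D^P$ with probability at least $1-n^2/q$, and then $f\le1$. Therefore $\kappa\le1/\rho^*+n^2/q$. Now let $q$ grow.
\end{proof}

The number of nodes need not be constant here. In this construction $\bar f=\Lambda$, and $q=O(n^2/\eps)$ suffices. So Proposition~\ref{prop:embed} rules out the ratio $1/\rho^*+\eps$ at cost $C$ using only $\mathrm{poly}(n,1/\eps,\log C)$ transactions. For example, if the specialties are all the sets of $s$ nodes, the threshold is exactly $s/n$.

\subsection{Success of Stitching with Additive Modes}

A market is \emph{additive} if each mode has the form $c(u_i,B)=\sum_{t\in B}p_t(u_i)$, and the only constraint is one node per transaction. Such markets are separable. They include nodes with per-transaction prices and private capacity limits: take one mode for each feasible bundle, with prohibitive prices outside it.

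Let $\Delta$ be the set of probability vectors on $N$, and define
\begin{equation}\label{eq:add}
\kappa_{\mathrm{add}}(H)=\max_{\lambda}\ \min_{x\in\Delta}\ \E_{P\sim\lambda}\Big[1-\prod_{F\in P}\big(1-x(F)\big)\Big],
\end{equation}
where $\lambda$ ranges over the distributions on $\mc P(H)$.

\begin{theorem}\label{thm:add}
The infimum of $\kappa(M,H)$ over additive markets is $\kappa_{\mathrm{add}}(H)$. It is always at least $1-(1-1/n)^n>1-1/e$, with equality to $1-(1-1/n)^n$ when $H$ consists of singletons. It equals $1-(n-1)/n^2$ when $H$ consists of all sets of $n-1$ nodes.
\end{theorem}
\begin{proof}
In an additive market,
\[
f(u)=\sum_{t\in T}\max_i\big(v_t-p_t(u_i)\big)^+=\sum_{t\in T}\sum_{j\ge1}\mathbf 1\big[v_t-p_t(u_i)\ge j\text{ for some }i\big].
\]
Fix $D$, $t$ and $j$, and say that node $i$ \emph{qualifies} if $v_t-p_t(u_i)\ge j$. Let $\theta$ be the probability under $D$ that some node qualifies. We may assume $\theta>0$. Let $\theta x_i$ be the probability that $i$ is the lowest-numbered qualifying node, so that $x\in\Delta$.

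Under $D^P$, each block $F$ independently contains a qualifying node with probability at least $\theta x(F)$. Some node therefore qualifies with probability at least
\[
1-\prod_{F\in P}\big(1-\theta x(F)\big)\ \ge\ \theta\Big(1-\prod_{F\in P}\big(1-x(F)\big)\Big).
\]
The inequality holds because the left side is concave in $\theta\in[0,1]$ and vanishes at zero. Averaging over an optimal $\lambda$ in \eqref{eq:add}, and summing over $t$ and $j$, gives $\kappa\ge\kappa_{\mathrm{add}}(H)$.

Conversely, take one transaction of value $1$, and give every node two modes, with prices $0$ and $1$. For $x\in\Delta$, let $D$ give price $0$ to exactly one node, drawn from $x$. Then $\E_D[f]=1$ and $\E_{D^P}[f]=1-\prod_{F\in P}(1-x(F))$. So this market has $\kappa\le\kappa_{\mathrm{add}}(H)$.

The partition into singletons is always available. For it, the minimum in \eqref{eq:add} is $1-(1-1/n)^n$ by the AM--GM inequality. If $H$ consists of singletons, there is no other partition.

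Finally let $H$ consist of all sets of $n-1$ nodes. A uniformly random partition $\{\{i\},N\setminus\{i\}\}$ gives
\[
1-\frac1n\sum_ix_i(1-x_i)\ \ge\ 1-\frac{n-1}{n^2}.
\]
For the matching bound, take $x$ uniform. Every available partition has at least two blocks, and merging blocks can only decrease the product in \eqref{eq:add}. The product is therefore at least $\min_{0<k<n}k(n-k)/n^2=(n-1)/n^2$.
\end{proof}

Stitching is essential in this class. Give each node $i$ a transaction of value $\omega_i$ that it runs for free and no other node can run profitably, with $\omega$ as in Theorem~\ref{thm:sep}. Then no single specialty produces more than $\OPT/\rho^*$.

\subsection{Failure of Stitching with Two-Node Transactions}

The model of \cite{bd} allows transactions that need several nodes, for example to run a multi-party computation. Two nodes per transaction are already enough to remove every guarantee.

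\begin{theorem}
Suppose that no specialty contains all the nodes. Consider markets in which each transaction is run by a specified pair of nodes or not at all, with no other constraint. The infimum of $\kappa(M,H)$ over these markets is zero.
\end{theorem}
\begin{proof}
Arrange the nodes on a path. For each edge and each color $a\in[q]$, create a transaction of value $n-1$ that needs both endpoints. A mode is a color. In mode $a$, a nonempty bundle costs $n-2$ if all its transactions have color $a$. Any other nonempty bundle costs $qn^2$, which exceeds the total value.

In an allocation with nonnegative welfare, the executed transactions form disjoint subpaths, each on nodes of one color. A subpath with $k$ nodes contributes
\[
(k-1)(n-1)-k(n-2)=k-(n-1).
\]
So $f(u)=1$ if all nodes have the same color, and $f(u)=0$ otherwise. Let $D$ give all nodes one uniformly random color. Every $P\in\mc P(H)$ has at least two blocks, so $\E_{D^P}[f]\le1/q$ while $\E_D[f]=1$. Hence $\kappa\le1/q$, and $q$ is arbitrary.
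\end{proof}

For this class, the assumption in \cite{bd} that some broker knows every node cannot be dropped. Without it, no mechanism of subexponential cost guarantees a positive constant fraction of optimal welfare.

\end{document}
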